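# Deterministic Maximum Flow in Near-Linear Time on Polynomially Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For polynomially bounded integral data, we compute exact maximum flows and minimum-cost flows deterministically in $m\log^{O(1)}n+n^{1+o(1)}$ time, and also in $m\,2^{O(\sqrt{\log n\log\log n})}$ time. The first bound is near-linear whenever $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The second improves the deterministic running time at every density. The main tool is a deterministic solver for sparse linear inequalities whose work, at fixed accuracy, is nearly linear in the dimension plus the $\ell_1$-norm of a solution.

## 1 Introduction

Chen et al. [CKL+22] solved minimum-cost flow in $m^{1+o(1)}$ time, and van den Brand et al. [VDBCK+23] removed the randomness. The fastest deterministic bound known to us is $m\,e^{O(\log^{5/6}m\,\log\log m)}$ [VDBCK+24]. The notes [LW26, Log26] derive $m^{1+o(1)}$ maximum flow more simply from the same dynamic data structure. Near-linear time has so far required randomization, both on dense graphs [VDBLL+21] and in Wice's recent algorithm for all graphs [Wic26]. We reach it deterministically on every polynomially dense graph.

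**Theorem 1.** *Let $G$ be a directed graph with $n$ vertices, none isolated, and $m=n^{O(1)}$ arcs. Let capacities, costs and demands be polynomially bounded integers. An exact minimum-cost flow, and hence an exact maximum $s$–$t$ flow, can be found deterministically within each of the following bounds.*

1. *$m\log^{O(1)}n+n^{1+o(1)}$.*
2. *$(m+n^{1+1/r})(\log n)^{O(r)}$ for any integer $1\le r\le\sqrt{\log n}$, and in particular $m\,2^{O(\sqrt{\log n\log\log n})}$.*

We do not obtain unconditional near-linear time on sparse graphs. What remains is one static problem on unweighted graphs of logarithmic degree: the cut player of Definition 8.

**Theorem 2.** *Suppose there is a deterministic cut player of quality $\gamma\le n^{O(1)}$ and overhead $\beta$ for graphs with $n^{O(1)}$ vertices. Then the problems of Theorem 1 can be solved deterministically in time $m\beta(\gamma\log n)^{O(1)}$. For any integer $1\le r\le\log n$, they can also be solved deterministically in time $(m+\beta n^{1+2/r})(2^r\gamma\log n)^{O(1)}$.*

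The closest work is [Wic26]. Like it, we take long steps along the central path, and we use the cuts of a static congestion approximator as coordinates in which a step has small $\ell_1$-norm. Wice finds the step by a stochastic gradient method and builds the cuts by a randomized algorithm. We replace both parts. Other borrowed ideas are credited where they occur.

Section 2 develops the step and the cuts, and Section 3 assembles them. We fix $\ell=\lceil\log_2 n\rceil$ for the input graph, also inside recursive calls. "Polynomial" means $n^{O(1)}$, and $\widetilde O$ hides $\ell^{O(1)}$. The incidence matrix $B$ has $(By)_e=y_u-y_v$ on $e=(u,v)$. For edge weights $w$, put $\|y\|_w=\sum_e w_e|(By)_e|$; we write $\|y\|_H$ for the same quantity in a graph $H$. The set $\partial S$ consists of the edges with exactly one end in $S$.

## 2 Main proof

We work with a transshipment problem on a connected graph with $p$ arcs,

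$$\min\{c^\top f: B^\top f=d,\ f\ge0\}=\max\{d^\top y: s=c-By\ge0\}.\tag{1}$$

A strictly feasible pair $(f,y)$ has gap $f^\top s$. Call it *centered* if $f_es_e\ge f^\top s/(40p)$ for every $e$. One system of linear inequalities will shrink the gap by a constant factor and keep the pair centered.

**Sparse inequalities.** In the next two statements, $N$, $R$, $\Delta\ge2$ and $1/\varepsilon$ are polynomial integers, and all data are rationals of $O(\ell)$ bits.

**Lemma 3** (Solver)**.** *Let $A$ have $N$ rows and columns in total, entries in $[-1,1]$, and at most $\Delta$ nonzeros in each row and column. Suppose some $x^\star\ge0$ satisfies $Ax^\star\le b$ and $\|x^\star\|_1\le R$. Then $x\ge0$ with $Ax\le b+\varepsilon\mathbf 1$ can be found deterministically in time $(N+R)(\Delta\ell/\varepsilon)^{O(1)}$.*

The algorithm simulates a damped primal–dual dynamics in which large coordinates move faster, as they do in the sampling method of [GK95]. A coordinate is republished only after it has drifted past a threshold, as in quantized-state simulation [KJ01]. Making the threshold proportional to the square root of the speed lets the damping pay for all the updates.

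*Proof.* Since $\|Ax^\star\|_\infty\le R$, we may cap $b$ at $R$ and assume $\|b\|_\infty\le R$. Let $z=(x,x')$ have one coordinate for each column and each row. Put

$$F(z)=(A^\top x',\ b-Ax),\qquad z^\star=(x^\star,0).$$

Two coordinates are neighbors if a nonzero of $A$ joins them. For every $z\ge0$,

$$z^\top F(z)=b^\top x'\ge (Ax^\star)^\top x'=z^{\star\top}F(z).\tag{2}$$

Set

$$J=\lceil\log_2(N+R)\rceil+2,\qquad T=\lceil 3J/\varepsilon\rceil,\qquad \eta=\frac1{4\Delta^2},$$

$$\Theta=128\Delta^4T,\qquad \bar a=32\Theta(N+R),\qquad h=\frac{\eta}{2\bar a}.$$

Coordinate $i$ stores an integer $z_i\ge0$, an accumulator $\xi_i$ and a level $j_i$, all initially zero. Its threshold, speed and target are

$$\tau_i=4\Delta^{j_i},\qquad a_i=\Theta\tau_i^2,\qquad v_i=\xi_i-\eta F_i(z).$$

Its defect $e_i$ and projected force $\hat F_i$ are

$$(e_i,\hat F_i)=\begin{cases}(|z_i-v_i|,\ F_i),&z_i>0,\\ ([v_i]_+,\ \min\{F_i,0\}),&z_i=0.\end{cases}$$

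Run $T/h$ ticks, each with three stages.

1. While some $e_i>\tau_i$, *refresh* $i$ by setting $z_i=\lfloor[v_i]_+\rfloor$.
2. Record $z$, and set $\xi_i\leftarrow\xi_i-ha_i\hat F_i$ for every $i$.
3. While some $|\xi_i|>a_i$, *promote* $i$: first promote, recursively, each neighbor of lower level, and then increment $j_i$.

Return the average of the recorded vectors $x$. The levels of neighbors always differ by at most one.

*Refreshes.* Let $\Psi=\sum_ie_i/\tau_i$. A refresh of $i$ does not change $v_i$. It lowers $e_i$ to less than $1<e_i/4$ and moves $z_i$ by at most $5e_i/4$. Each neighbor has threshold at least $\tau_i/\Delta$, and its defect grows by at most $5\eta e_i/4$. So $\Psi$ falls by at least

$$\Big(\frac34-\frac54\eta\Delta^2\Big)\frac{e_i}{\tau_i}\ge\frac7{16}.\tag{3}$$

In particular stage 1 ends. At that point

$$-\xi_i\hat F_i\le-z_i\hat F_i-\eta\hat F_i^2+\tau_i|\hat F_i|.\tag{4}$$

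For $z_i>0$ this follows from $|z_i-\xi_i+\eta F_i|\le\tau_i$. For $z_i=0$ and $F_i<0$ it follows from $\xi_i\le\tau_i-\eta|F_i|$. In the remaining case $\hat F_i=0$.

*Energy.* Define

$$\Phi=\sum_i\frac{\xi_i^2}{2a_i}+\frac1{8\Delta^2}\sum_ia_i.$$

A promotion started by $|\xi_i|>a_i$ lowers the first sum by at least $a_i/4$. At recursion depth $q$ it promotes at most $\Delta^q$ coordinates, each of level $j_i-q$. The total speed therefore grows by at most $\sum_q\Delta^q\Delta^{2-2q}a_i\le2\Delta^2a_i$. Hence stage 3 does not increase $\Phi$.

We show by induction that every tick begins with $\sum_ia_i\le\bar a$ and $|\xi_i|\le a_i$. Under this hypothesis, stage 1 ends with

$$\|z\|_\infty\le2\bar a+\eta\|F\|_\infty,\qquad \|F\|_\infty\le\Delta\|z\|_\infty+R.$$

Thus $\|F\|_\infty\le6\Delta\bar a\le1/h$. After stage 2 we have $|\xi_i|\le2a_i$, and one promotion of $i$ restores $|\xi_i|\le a_i$.

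So far, coordinate $i$ has moved at no more than $J$ different levels. At each level, the sum of $h\hat F_i$ equals the net decrease of $\xi_i$ divided by $a_i$. Consequently

$$\Big|\sum_{\text{ticks}}h\hat F_i\Big|\le3J.\tag{5}$$

Stage 2 changes $\Phi$ by $\sum_i(-h\xi_i\hat F_i+h^2a_i\hat F_i^2/2)$. We have $ha_i\le\eta/2$ and $\tau_i|\hat F_i|\le\eta\hat F_i^2/4+\tau_i^2/\eta$. By (2), also $z^\top\hat F=z^\top F\ge z^{\star\top}\hat F$. With (4), the change is at most

$$h\Big(-z^{\star\top}\hat F-\frac\eta2\|\hat F\|_2^2+\frac{\bar a}{\eta\Theta}\Big).$$

Summing over the ticks so far and applying (5) gives

$$\Phi+\frac\eta2\sum_{\text{ticks}}h\|\hat F\|_2^2\le\frac{16\Theta N}{8\Delta^2}+3JR+\frac{\bar a}{32\Delta^2}\le\frac{\bar a}{8\Delta^2}.\tag{6}$$

Hence $\sum_ia_i\le\bar a$ after stage 3, which completes the induction.

*Accuracy.* The map $F$ is affine and $F\ge\hat F$. By (5), its value at the average of the recorded vectors is at least $-3J/T\ge-\varepsilon$ in every coordinate. The row coordinates give $Ax\le b+\varepsilon\mathbf 1$.

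*Work.* Initially $\Psi\le\eta\|[-b]_+\|_1\le\eta\|Ax^\star\|_1\le R$. Promotions do not increase $\Psi$. Stage 2 increases it by at most

$$h\sum_i\frac{a_i}{\tau_i}|\hat F_i|\le h\sqrt{\Theta\bar a}\,\|\hat F\|_2.$$

By (6), $\sum_{\text{ticks}}h\|\hat F\|_2^2\le\bar a$. Cauchy–Schwarz bounds the total increase by $\bar a\sqrt{\Theta T}$. So (3) allows only $O(\Theta\bar a)$ refreshes, and there are at most $NJ$ promotions.

Stage 2 is performed implicitly. Between changes to $z_i$, $F_i$ or $a_i$, the accumulator $\xi_i$ is affine in the tick number. The next tick at which $e_i>\tau_i$ or $|\xi_i|>a_i$ is therefore found with $O(1)$ arithmetic operations. We keep these times in a priority queue and jump from one event to the next. An event touches $O(\Delta)$ coordinates, and the running sum of $z_i$ is updated only when $z_i$ changes. All numbers have $O(\Delta\ell)$ bits. □

**Corollary 4.** *Consider a system of linear equations and inequalities with $N$ variables and constraints in total, coefficients in $[-1,1]$, and a solution of $\ell_1$-norm at most $R$. Call a row or column* long *if it has more than $\Delta$ nonzeros. Suppose that each long row or column has $\ell_1$-norm at most $1$, and that no nonzero lies in both a long row and a long column. Then a point violating each constraint by at most $\varepsilon$ can be found deterministically in time $(N+R)(\Delta\ell/\varepsilon)^{O(1)}$.*

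*Proof.* There are at most $\Delta N$ nonzeros. Build a balanced binary tree on the nonzeros of each long row or column. Give each node $q$ a variable $\zeta_q$, and let $\omega_q$ be the sum of $|A_{ij}|$ below $q$.

For a long row, impose $\zeta_q=\operatorname{sign}(A_{ij})x_j$ at each leaf. At an inner node impose $\zeta_q=\sum_{q'}(\omega_{q'}/\omega_q)\zeta_{q'}$, summed over its children. Replace the left side of the row by $\omega_{\rm root}\zeta_{\rm root}$.

For a long column, impose $\zeta_{\rm root}=\omega_{\rm root}x_j$, and $\zeta_{q'}=(\omega_{q'}/\omega_q)\zeta_q$ for each child $q'$ of $q$. Replace each term $A_{ij}x_j$ by $\operatorname{sign}(A_{ij})$ times its leaf variable.

In an exact solution, one level of a tree has norm at most $\sum|x_j|$ over the variables in that tree. Each variable occurs in at most $\Delta$ trees, so the new system has a solution of norm $O(\Delta\ell R)$. Errors in the tree equations are only averaged or scaled down from one level to the next. Accuracy $\varepsilon/O(\Delta\ell)$ in the new system is therefore enough. Write each variable as a difference of nonnegative variables and each equation as two inequalities, and apply Lemma 3. □

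**One long step.** We use congestion approximators [She13, RST14] in their dual form.

**Definition 5** (Approximator)**.** *Let $(V,E,w)$ be connected, and let $\mathcal S$ be an explicitly listed family of nonempty proper vertex sets. The* cost *of $y$ is the least $\sum_{S\in\mathcal S}w(\partial S)|\lambda_S|$ for which $y-\sum_S\lambda_S\mathbf 1_S$ is constant. The family is an $\alpha$-approximator if every vertex lies in at most $\alpha$ sets and every $y$ has cost at most $\alpha\|y\|_w$.*

Throughout, $\alpha$ is a polynomial integer, and weights are polynomial integers up to a common scale. Put

$$M_{eS}=\frac{w_e(B\mathbf 1_S)_e}{w(\partial S)}.$$

Every row of $M$ has at most $2\alpha$ nonzeros, and every column has $\ell_1$-norm $1$.

**Lemma 6** (Routing)**.** *Let $\mathcal S$ be an $\alpha$-approximator, and let $b\perp\mathbf 1$ satisfy $|b(S)|\le\theta w(\partial S)$ on $\mathcal S$. A vector $g$ with $B^\top g=b$ and $|g|\le5\alpha\theta w$ can be found in time $|E|(\alpha\ell)^{O(1)}$.*

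*Proof.* We have $b^\top y\le\alpha\theta\|y\|_w$ for all $y$. By duality, $b$ is routed by a flow $\theta w\chi$ with $\|\chi\|_\infty\le\alpha$, where products of vectors are entrywise. So the system

$$|\chi_e|\le\alpha,\qquad (M^\top\chi)_S=\frac{b(S)}{\theta w(\partial S)}$$

has a solution of norm at most $\alpha|E|$. Solve it to accuracy $1/4$ by Corollary 4 and round $\chi$ to half-integers. Then $|\chi_e|\le2\alpha$, and the demand left by $\theta w\chi$ satisfies the hypothesis with $\theta/2$.

Repeat this as in [She13]. After $O(\ell)$ rounds the remaining demand has $\ell_1$-norm at most $\theta\min_ew_e$, and we route it on a spanning tree. The total flow is at most $(4\alpha+1)\theta w$ in absolute value. □

**Lemma 7** (Progress)**.** *Let $(f,y)$ be centered, put $\nu=f^\top s/p$, and suppose an $\alpha$-approximator for $w=f$ is given. In time $p(\alpha\ell)^{O(1)}$ one finds a strictly feasible pair with gap at most $0.76\,p\nu$ and all products at least $0.03\,\nu$.*

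*Proof.* Let $\pi_e=f_es_e/\nu$, so that $\pi_e\ge1/40$ and $\sum_e\pi_e=p$. Consider the following system in $X,Y\in\mathbb R^E$ and $x\in\mathbb R^{\mathcal S}$:

$$X,Y\ge0,\qquad X_e+Y_e\ge4\ \text{ if }\pi_e\le\tfrac18,\qquad \sum_e\frac{\pi_e}{2p}(X_e+Y_e)\le\frac34,\tag{7}$$

$$M^\top(X-\mathbf 1)=0,\qquad \frac{Y_e-1}{40}+\frac{(Mx)_e}{40\pi_e}=0.\tag{8}$$

It has the shape required by Corollary 4, with $\Delta=2\alpha+3$.

Both problems in (1) are strictly feasible, so the central path contains a pair with $f^\circ_es^\circ_e=\nu/2$ for all $e$. Take $X=f^\circ/f$ and $Y=s^\circ/s$. Then $X_eY_e=1/(2\pi_e)$, which gives the middle condition in (7). A difference of feasible flows is orthogonal to a difference of slacks, so

$$\sum_e\pi_e(X_e-1)(Y_e-1)=0.\tag{9}$$

Thus $\sum_e\pi_e(X_e+Y_e)=3p/2$. This proves (7) and shows $\|X\|_1+\|Y\|_1\le60p$.

It also shows $\|y^\circ-y\|_f=\nu\sum_e\pi_e|1-Y_e|\le3p\nu$. Hence, up to a constant vector,

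$$y^\circ=y+\nu\sum_S\frac{x_S}{f(\partial S)}\mathbf 1_S\qquad\text{with }\|x\|_1\le3\alpha p.\tag{10}$$

These vectors satisfy (8), so the system has a solution of norm $O(\alpha p)$.

Solve the system to accuracy $\varepsilon=1/(5000\alpha)$. Let $\hat y$ be the right side of (10) for the computed $x$, and write its slack as $s\hat Y$. By (8), $|\hat Y-Y|\le40\varepsilon$. Apply Lemma 6 to $b=B^\top(fX-f)$ with $\theta=\varepsilon$, and put $\hat X=X-g/f$. Then $B^\top(f\hat X)=d$ and $|\hat X-X|\le5\alpha\varepsilon$. So $(\hat X,\hat Y)$ satisfies (9) exactly and (7) up to $0.01$.

Return the midpoint of $(f,y)$ and $(f\hat X,\hat y)$. It is strictly feasible. By (9), its gap is $\nu\sum_e\pi_e(\hat X_e+\hat Y_e)/2\le0.76\,p\nu$. The product on $e$ is multiplied by $(1+\hat X_e)(1+\hat Y_e)/4$. This factor is always at least $0.24$, and it is at least $1.2$ when $\pi_e\le1/8$. In both cases the new product is at least $0.03\,\nu$. □

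**Cut players.** The rest of this section constructs approximators. We use the cut-matching game of Khandekar et al. [KKOV07] with partial matchings.

**Definition 8** (Cut player)**.** *A cut player of quality $\gamma\ge1$ and overhead $\beta\ge1$ receives an unweighted multigraph $H$ with $N$ vertices and maximum degree at most $400\ln N$. In time $\beta N$ it returns one of the following.*

- *A* cut*: a set $A$ with $N/100\le|A|\le N/2$ and $|\partial A|\le N/1000$.*
- *A* core*: a set $K$ with $|K|\ge N/2$ such that $\min_c\sum_{v\in K}|y_v-c|\le\gamma\|y\|_H$ for all $y$.*

The *game* starts from the empty graph. Whenever the player returns a cut $A$, we must add a matching of at least $|A|/2$ edges across it.

**Lemma 9** (after [KKOV07])**.** *At most $400\ln N$ matchings can be added.*

*Proof.* Give each vertex $v$ a distribution $p_v$, initially the point mass at $v$. Adding an edge $uv$ replaces $p_u$ and $p_v$ by their average. The total entropy stays in $[0,N\ln N]$.

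For the current cut, let $\epsilon_v$ be the mass of $p_v$ on the side not containing $v$. An earlier edge raised $\sum_v\epsilon_v$ by at most $1$ if it crossed this cut, and otherwise left the sum unchanged. Hence $\sum_v\epsilon_v\le N/1000$.

By Pinsker's inequality, a new edge $uv$ raises the entropy by at least $(1-\epsilon_u-\epsilon_v)^2\ge1-2\epsilon_u-2\epsilon_v$. The whole matching raises it by at least $N/200-N/500\ge N/400$. □

Any partition with at most $N/1000$ crossing edges and no part larger than $0.99N$ yields a cut. If its largest part has at least $N/100$ vertices, take that part or its complement. Otherwise collect parts greedily.

**Theorem 10** (special case of [Chu23, Theorem 2.10])**.** *A simple graph with $N$ vertices and edge set $E$ can be partitioned deterministically in $(N+|E|)^{1+o(1)}$ time so that $O(|E|/\log^3N)$ edges join different parts and every part induces a graph of conductance at least $1/\log^{O(1)}N$.*

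Apply this to the simple graph underlying $H$, or use connected components if $N$ is bounded. At most $N/1000$ edges of $H$ cross the partition. If some part exceeds $0.99N$, it is a core: take $c$ to be a median and integrate over level sets. This gives a cut player with

$$\gamma=\ell^{O(1)},\qquad\beta=n^{o(1)}.\tag{11}$$

The next player has smaller overhead. Its recursion follows [CGL+20], and its use of distances follows [Chu23]. Chang and Saranurak [CS20] obtained the same trade-off for distributed rounds. We need sequential time, so we give a proof.

**Lemma 11** (Recursive player)**.** *For $r\ge1$ there is a deterministic cut player with $\gamma=\ell^{O(r)}$ and $\beta=n^{O(1/r)}\ell^{O(r)}$ on graphs of polynomial size.*

*Proof.* Fix $k_0=\lceil N^{1/r}\rceil$ at the top call. A single vertex is a core. Otherwise divide the vertices evenly into $k=\min\{k_0,N\}$ groups $V_j$.

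We select simple paths of length at most $h=\Theta(\ell^2)$, each with a weight of at most $1$. An edge is deleted once the paths through it have total weight at least $\kappa=\Theta(\ell^3)$. Paths must use edges not yet deleted, so no load exceeds $2\kappa$.

1. In each group, play the game on $W=V_j$ with the recursive player. Answer a cut $A$ by greedily matching $A$ to $W\setminus A$ along paths of weight $1$. If fewer than $|A|/2$ vertices are matched, remove the unmatched vertices of $A$ from $W$ and restart the game. Abandon the group if $|W|<0.9|V_j|$. Otherwise the game ends with a core $K_j$.
2. For every core and every $v\in V_j\setminus K_j$, select a path of weight $1$ from $v$ to $K_j$ if one exists.
3. For every two cores, select up to $N$ paths of weight $1/k^2$ between them, stopping early only if none exists.

A restart removes at least $|W|/200$ vertices, so each group has $O(1)$ restarts. The total path weight is $O(N\ell)$, and a large enough $\kappa$ ensures that at most $N/2000$ edges are deleted. For a large enough $h$, ball growing [Awe85] partitions the remaining graph into parts of diameter at most $h$ and cuts at most $N/2000$ further edges. If no part exceeds $0.99N$, return a cut.

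Otherwise let $Z$ be the large part. Any two of its vertices were within distance $h$ at all times. Call $V_j$ *good* if $|V_j\setminus Z|\le|V_j|/10$. The good groups contain at least $0.9N$ vertices, so there are at least $k/3$ of them.

At a restart in a good group, at least $|W|/4>|V_j|/10$ vertices of $W\setminus A$ are unmatched. One of them lies in $Z$, so no removed vertex lies in $Z$. A good group is therefore never abandoned. Its core has at least $0.45|V_j|$ vertices and meets $Z$. It follows that step 2 succeeds for every $v\in V_j\cap Z$ outside $K_j$, and that step 3 selects all $N$ paths for every two good groups. Return the set $K$ of vertices of $Z$ in good groups. It has at least $N/2$ vertices.

Fix $y$, and let $\gamma'$ be the recursive quality. The matchings are routed with load at most $2\kappa$, so there are numbers $c_j$ with

$$D:=\sum_j\sum_{v\in K_j}|y_v-c_j|\le2\kappa\gamma'\|y\|_H.$$

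The paths ending at any one vertex have total weight $O(\kappa\ell)$. Summing over good groups, steps 2 and 3 give

$$\sum_j\sum_{v\in K\cap V_j}|y_v-c_j|+\frac N{k^2}\sum_{j<j'}|c_j-c_{j'}|=O(\kappa\|y\|_H+\kappa\ell D).$$

By averaging, some good $j_0$ has $\sum_j|V_j||c_j-c_{j_0}|\le(12N/k^2)\sum_{j<j'}|c_j-c_{j'}|$. Taking $c=c_{j_0}$ shows that $K$ is a core of quality $O(\kappa^2\ell\gamma')$.

Each of the $O(k\ell+k^2)$ batches of path searches uses one Even–Shiloach tree [ES81] of depth $h+1$, rooted at a vertex joined to the available targets. The searches take $\widetilde O(k^2N)$ time in total. Each group makes $O(\ell)$ recursive calls, and the recursion has depth at most $r$. □

**Thinning.** A *plan* is a bipartite graph with polynomial positive integer weights whose nodes are copies of vertices. It records how much a flow carries from each source to each sink. In a dense graph a plan may have too many edges to give to the cut player. The next lemma removes most of them. It resembles the recursive contraction used for short cycle decompositions [LSY19, PY19].

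**Lemma 12** (Thinning)**.** *Let $P$ be a plan with $n_0$ nodes and $m_0$ edges, and let $1\le r\le\ell$. In time $\widetilde O(3^r(m_0+n_0))$ one finds a plan $P'$ with $\widetilde O(n_0^{1+2/r})$ edges and at least $0.9$ of the weight of $P$. No weighted degree increases, and $\|y\|_{P'}\le3^r\|y\|_P$ for every $y$.*

*Proof.* Let $k$ be the power of two in $[2n_0^{1/r},4n_0^{1/r})$. Any vectors $p_i$ can be divided into $k$ color classes $I_j$ so that

$$\sum_j\Big\|\sum_{i\in I_j}p_i-\frac1k\sum_ip_i\Big\|_2^2\le\sum_i\|p_i\|_2^2.\tag{12}$$

To do this, repeatedly split each class in two by greedily choosing signs with $\|\sum\pm p_i\|_2^2\le\sum\|p_i\|_2^2$. Let $Q$ be the sum of the squared norms of the class sums. By the parallelogram law, one level of splitting replaces $Q$ by at most $(Q+\sum_i\|p_i\|_2^2)/2$. After $\log_2k$ levels this gives (12). Each level is linear in the number of nonzeros.

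We keep disjoint blocks of nodes, with every active edge inside a block. Initially there is one block. A round treats each block as follows. Merge parallel edges, drop isolated nodes, and let the block have $n'$ nodes and weight $W$. If $n'\le3k^2$, output all its edges.

Otherwise put $\sigma=1/(4000kr^2)$, and let $D_v$ be the weighted degree of $v$ rounded up to a power of two. Output the at most $n'/\sigma$ edges with $P_{uv}>\sigma\min\{D_u,D_v\}$. On the remaining edges, apply (12) separately to the nodes and to the edges, using

$$p_v=\sum_u\frac{P_{uv}}{\sqrt{D_u}}\mathbf 1_u+\sqrt{\frac{\sigma W}{n'}}\,\mathbf 1_0,\qquad p_{uv}=P_{uv}\Big(\frac{\mathbf 1_u}{\sqrt{D_u}}+\frac{\mathbf 1_v}{\sqrt{D_v}}\Big).$$

Here $0$ is an extra coordinate, and all required inner products are short rationals. The squared norms sum to at most $3\sigma W$ and $2\sigma W$, respectively. By coordinate $0$, each node class has at most $n'/k+\sqrt{3n'}\le2n'/k$ members.

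Let $x_{vj}$ be the weight from $v$ to nodes of color $j$, and let $z_{vj}$ be the weight of the edges of color $j$ at $v$. For fixed $v$ they have the same mean over $j$. By (12) and Cauchy–Schwarz,

$$\sum_{v,j}|x_{vj}-z_{vj}|\le\sqrt{10\sigma W\cdot4kW}=\frac W{10r}.\tag{13}$$

At each $(v,j)$, lay out these two lists of edges as consecutive intervals and pair their first $\min\{x_{vj},z_{vj}\}$ units of weight. Suppose a unit of an edge $uv$ of color $j$ is paired with $uv'$ at $u$ and with $u'v$ at $v$. Replace it by a unit of $u'v'$, whose ends both have color $j$. Discard the units not paired at both ends. The node classes are the new blocks.

An old unit is used at most once as the middle of a path $u',v,u,v'$, and at most once as a partner at each of its ends. So degrees do not grow, and $\|y\|$ grows by a factor of at most $3$. Splitting edges at interval boundaries at most triples their number. The lost weight is bounded by (13).

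Blocks shrink by a factor of at least $n_0^{1/r}$, so there are at most $r$ rounds. Each outputs $O(n_0k^2r^2)$ edges. □

**Building the cuts.** Fix a cut player of quality $\gamma$ and overhead $\beta$. For now we allow calls to exact maximum flow, always with polynomial integral capacities.

**Lemma 13** (Clustering)**.** *Let $G=(V,E,w)$, let $\mu\ge0$ be a nonzero vector of polynomial integers on $V$, and let $L=O(\ell)$ be a positive integer. One can find a partition $\mathcal D$ and a set $U$ with*

$$\mu(V\setminus U)\le\frac{\mu(V)}{100},\qquad\sum_{D\in\mathcal D}w(\partial D)\le\frac{\mu(V)}{100L},$$

$$\sum_{D\in\mathcal D}\min_c\sum_{v\in D\cap U}\mu_v|y_v-c|\le\Gamma\|y\|_w\quad\text{for all }y,\tag{14}$$

*where $\Gamma=\widetilde O(\gamma)$. This takes $\widetilde O(\beta(|V|+|E|))$ time and maximum flows of total size $\widetilde O(|V|+|E|)$.*

*If $\mu$ is the weighted degree, no maximum flows are needed. In that case one may alternatively take $\Gamma=\widetilde O(3^r\gamma)$ and time $\widetilde O(3^r(|V|+|E|)+\beta|V|^{1+2/r})$.*

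*Proof.* Put $\epsilon=10^{-4}$, and let $\kappa=\Theta(\ell^2)$ be a large enough integer. Start with the cluster $D=V$.

A *transport* in $D$ is given supplies $a\le\mu$ and sinks $b\le4\mu$ with $a(D)\le b(D)$. In $G[D]$ with capacities $\kappa w$, compute a flow and a cut whose values differ by at most $\epsilon\mu(D)$. The transport succeeds if the flow has value at least $a(D)-2\epsilon\mu(D)$. Path decomposition with dynamic trees [ST83] then gives a plan $P$ with at most $q=|E(G[D])|+2|D|$ edges and $\|y\|_P\le\kappa\|y\|_{G[D]}$.

If the transport fails, the source side $X$ of the cut satisfies

$$a(D\setminus X)+b(X)+\kappa w(X,D\setminus X)<a(D)-\epsilon\mu(D).$$

Both sides then have $\mu$-mass at least $\epsilon\mu(D)/4$, and $w(X,D\setminus X)\le\mu(D)/\kappa$. Split $D$ and start afresh on both sides. The splits have depth $O(\ell)$, which gives the bound on $\sum_Dw(\partial D)$.

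To process $D$, put $\theta=\mu(D)/(1000q)$ and place $\lfloor\mu_v/\theta\rfloor$ tokens at each $v$. Their number $N$ lies in $[500q,1000q]$. Multiplying by $1000q$ makes all capacities integral. Play the game on the tokens.

For a cut $A$, transport mass $\theta$ from each token of $A$ to sinks of size $\theta$ at the other tokens. Since $\theta|A|\ge\mu(D)/200$, a successful plan has weight at least $0.96\theta|A|$. Rounding its entries down to multiples of $\theta$ loses at most $q\theta\le\theta|A|/5$. What remains is a matching of at least $|A|/2$ tokens.

If no transport fails, the game ends with a core. Let $\nu_v$ be $\theta$ times the number of core tokens at $v$. Then $\nu(D)\ge\mu(D)/4$, and

$$\min_c\sum_v\nu_v|y_v-c|=O(\gamma\kappa\ell)\|y\|_{G[D]}.$$

Finally, transport $\mu$ to $4\nu$. If this succeeds, finish $D$ and put into $U$ the vertices that sent at least half of their supply. The other vertices have mass at most $4\epsilon\mu(D)$. The triangle inequality along this last plan gives (14).

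Now let $\mu$ be the weighted degree. A transport network then has total capacity at most $(\kappa+5)\mu(D)$. After $h=(\kappa+5)/\epsilon$ blocking flows [ST83], the residual source–sink distance exceeds $h$. Each residual arc leaves at most one of the first $h$ distance balls around the source. One of these balls therefore has residual capacity at most $\epsilon\mu(D)$, which is all a transport needs.

For the alternative bound, apply Lemma 12 to each plan in the game before rounding it, and use its edge bound as $q$. The rounded weight is still at least $(0.9\cdot0.96-0.2)\theta|A|\ge\theta|A|/2$. □

The next construction is a variant of the bottom-up hierarchy of Li, Rao and Wang [LRW25], analyzed through potentials.

**Lemma 14** (Hierarchy)**.** *For a connected graph, an $\widetilde O(\gamma)$-approximator can be found in $\widetilde O(\beta|E|)$ time plus maximum flows of total size $\widetilde O(|E|)$.*

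*Proof.* Put $L=\lceil\log_2w(E)\rceil+2$ and $\lambda=1/L$. Let $\mathcal P_0$ be the partition into singletons. Let $\mu^i_v$ be the weight of the edges at $v$ that join different parts of $\mathcal P_i$.

While $\mu=\mu^i$ is nonzero, apply Lemma 13. In each $D\in\mathcal D$, use one minimum cut to find the set $C\subseteq D$ minimizing

$$w(\partial C)+\lambda\mu\big(C\mathbin\triangle(D\cap U)\big).$$

Let $Z$ be the union of these sets. The parts of $\mathcal P_{i+1}$ are the nonempty sets $C$ and $P\setminus Z$, for $P\in\mathcal P_i$. Add every nontrivial set $P\cap C$ to $\mathcal S$.

Comparison with $C=D$ shows that the minima sum to at most $\lambda\mu(V)/50$. Therefore

$$\mu^{i+1}(V)\le2\sum_Cw(\partial C)+\mu(V\setminus Z)\le\mu(V)/2.$$

There are at most $L$ rounds, and the last partition is $\{V\}$. Each vertex lies in at most $L$ sets.

For $v\in C$, let $\delta_v$ be the weight from $v$ to $V\setminus C$. Comparing $C$ with $C\setminus X$, for $X\subseteq C$, gives

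$$\delta(X)+\lambda\mu(X\setminus U)\le w(X,C\setminus X)+\lambda\mu(X\cap U).$$

Write $\langle\cdot,\cdot\rangle_X$ for the inner product restricted to $X$. Integrating over the level sets of any $\psi\ge0$ yields

$$\langle\delta,\psi\rangle_Z+\lambda\langle\mu,\psi\rangle_{Z\setminus U}\le\sum_C\|\psi\|_{G[C]}+\lambda\langle\mu,\psi\rangle_{Z\cap U}.\tag{15}$$

Fix $y$ with $\|y\|_w=1$, and put $y^0=y$. Obtain $y^{i+1}$ from $y^i$ by setting it, on each $C\subseteq D$, to the minimizer $c$ for $D$ in (14). Then $y^i$ is constant on each part of $\mathcal P_i$. Put $\psi^i=|y-y^i|$ and $\mathcal E_i=\langle\mu^i,\psi^i\rangle$.

On an edge inside a set $C$, the function $\psi^{i+1}$ varies no more than $y$ does. So (14) and (15) give

$$\langle\delta+\mu,\psi^{i+1}\rangle_Z\le L+2\Gamma.\tag{16}$$

The same comparison holds for $\psi^i$ on edges inside a part of $\mathcal P_i$. On any other edge $uv$ we use $|\psi^i_u-\psi^i_v|\le\psi^i_u+\psi^i_v$. Then (15) gives

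$$\langle\delta,\psi^i\rangle_Z\le1+(1+\lambda)\langle\mu,\psi^i\rangle_Z.\tag{17}$$

On $Z$ we have $\mu^{i+1}=\delta$. An edge newly counted at $v\notin Z$ leads to some $u\in Z$ in the same old part, so $\psi^{i+1}_v=\psi^i_v\le|y_u-y_v|+\psi^i_u$. Hence

$$\mathcal E_{i+1}\le\langle\delta,\psi^{i+1}\rangle_Z+\langle\mu,\psi^i\rangle_{V\setminus Z}+1+\langle\delta,\psi^i\rangle_Z\le(1+\lambda)\mathcal E_i+L+2\Gamma+2.$$

Since $\mathcal E_0=0$ and $\lambda=1/L$, every $\mathcal E_i$ is $O(L(L+\Gamma))$.

The difference $y^i-y^{i+1}$ vanishes outside $Z$ and is constant on each $P\cap C$. Also $w(\partial(P\cap C))\le(\delta+\mu)(P\cap C)$. By (16) and (17), its cost is at most

$$\langle\delta+\mu,\psi^i+\psi^{i+1}\rangle_Z\le3\mathcal E_i+L+2\Gamma+1.$$

The last $y^i$ is constant, so $y$ has cost $O(L^2(L+\Gamma))$. □

To make the maximum flows small, we first reduce the number of vertices. The next lemma plays the role of Mądry's $j$-trees [Mad10].

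**Lemma 15** (Contraction)**.** *Let $G$ be connected and $k\ge3$. In $\widetilde O(k|E|)$ time one can contract $G$ to a graph $G'$ with at most $\max\{1,2|E|/k\}$ vertices, so that any $\alpha$-approximator of $G'$ extends to an $O(k^2\alpha)$-approximator of $G$. If the vertices with fewer than $k$ incident edges are pairwise nonadjacent, then $G'$ has one vertex for each of the other vertices.*

*Proof.* Begin with singleton clusters, each its own root. A cluster is *small* if its unweighted degrees sum to less than $k$. To *merge* a small cluster $X$, take a heaviest edge $e$ leaving it and add $X$ to the cluster $Y$ at the other end, keeping the root of $Y$.

In the first phase, merge as long as some such $Y$ is also small. Every nonsingleton cluster then has degree sum below $2k$. In the second phase, unless only one cluster is left, merge all remaining small clusters at once into the adjacent large clusters. The vertex counts and the running time follow.

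The first phase keeps the following invariant. If an edge $e'$ leaves a cluster at $v$, then $v$ reaches the root inside the cluster along edges of weight at least $w_{e'}$. Indeed, at a merge the two roots are joined through $e$ by a path of edges of weight at least $w_e$, and no edge leaving $X$ is heavier than $e$. Such a path also exists for every merge in the second phase.

Let $\bar y$ give each vertex the value of $y$ at its final root. Then $y-\bar y$ is the sum, over all merges, of $(y_{\operatorname{root}X}-y_{\operatorname{root}Y})\mathbf 1_X$. Since $w(\partial X)\le kw_e$, each term costs at most $k$ times the weighted variation of $y$ along its path.

An edge lies on at most $2k$ of these paths in each phase. So $y-\bar y$ has cost at most $4k^2\|y\|_w$, and consequently $\|\bar y\|_w\le(1+4k^2)\|y\|_w$. Each vertex belongs to at most $k$ merged sets $X$. Add these sets to the preimages of the approximator of $G'$. □

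**Theorem 16** (Deterministic approximators)**.** *Let $G$ be connected, and let Lemma 15 with parameter $k$ leave $n'$ vertices. An $\alpha$-approximator can be constructed with either*

$$\alpha=\widetilde O(k^2\gamma^2)\quad\text{in time}\quad\widetilde O((k+\beta)|E|),$$

*or, for any $1\le r\le\ell$,*

$$\alpha=\widetilde O(3^rk^2\gamma^2)\quad\text{in time}\quad\widetilde O\big((k+3^r)|E|+\beta (n')^{1+2/r}\big).$$

*In addition, the construction calls maximum flows of total size $\widetilde O(n')$, and none if $n'=1$.*

*Proof.* Assume $n'>1$. Apply Lemma 13 to $G'$ with $L=1$ and $\mu$ the weighted degree. For each $D$, create a center and join it to each $v\in D\cap U$ with weight $\mu_v$. Delete the edges that have both ends in one set $D\cap U$. At most $1/25$ of the weight remains, and we repeat on it.

After $O(\ell)$ rounds, the stars form a connected graph $H$ with $O(n'\ell)$ edges. Every extension $\hat y$ of $y$ to the centers has $\|y\|_{G'}\le\|\hat y\|_H$, by the triangle inequality. By (14), some extension has $\|\hat y\|_H=O(\ell\Gamma)\|y\|_{G'}$.

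Apply Lemma 14 to $H$, remove the centers from its sets, and drop the trivial sets. The first inequality shows that no cut weight increases. The second shows that the result is an $\widetilde O(\gamma\Gamma)$-approximator of $G'$. Lemma 15 extends it to $G$. The two bounds correspond to the two choices of $\Gamma$ in Lemma 13. □

## 3 Cleanup

Let the input have capacities $u$, costs $c$ and demands $d^0$ summing to zero. Settle loops directly and discard arcs of capacity zero. We split arcs as in [Log26]. An arc $e=(v,v')$ receives a private vertex $q_e$, an arc $(v,q_e)$ of cost $c_e$, and an arc $(v',q_e)$ of cost zero. These carry the flow on $e$ and its unused capacity. The demands are

$$d(q_e)=-u_e,\qquad d(v)=d^0(v)+\sum_{e\text{ entering }v}u_e.$$

Join a root of demand zero to every original vertex in both directions, at cost $C=1+\sum_e|c_e|u_e$. This is an instance of (1) with $p=O(m)$. An integral optimum avoids the root exactly when the input is feasible, and it then gives a minimum-cost flow.

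For the starting pair, put $\Lambda=C(\sum_eu_e+\|d^0\|_1)$. Send $u_e/2$ on both arcs into $q_e$ and $\Lambda/C$ on every root arc. Correct the imbalance at each original vertex by increasing one of its root arcs. Set $y(q_e)=\lceil2\Lambda/u_e\rceil$ and $y=0$ elsewhere. All products lie in $[\Lambda/2,2\Lambda]$, so the pair is centered. Its flow $f^0$ and slack $s^0$ are at least $1/2$.

Repeat Lemma 7 while the gap is at least $1$. Orthogonality gives

$$f^\top s^0+s^\top f^0=f^\top s+(f^0)^\top s^0\le4p\Lambda.$$

So all flows and slacks are polynomially bounded. By centeredness they are also at least inverse polynomial. With the root potential fixed at zero, $y$ is polynomially bounded too.

After each step, round $y$ and the flows outside a spanning tree to a fixed, sufficiently fine inverse-polynomial grid, and restore $B^\top f=d$ on the tree. The gap is then at most $0.8\,p\nu$ and every product is at least $\nu/40$. The pair therefore stays centered and has $O(\ell)$-bit entries.

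After $O(\ell)$ steps the gap is below $1$. Canceling cycles in the fractional support with dynamic trees makes the flow integral without raising its cost, in $\widetilde O(m)$ time [Log26, Section 3]. The optimum is an integer, so this flow is optimal. Minimum-cost flow thus takes $O(\ell)$ approximator constructions and $m(\alpha\ell)^{O(1)}$ further time.

We now remove the maximum-flow calls by recursion, following Peng [Pen16]. Capacity scaling [Gab85] turns a call with $m'$ arcs into $O(\ell)$ calls with $O(m')$ arcs and capacities at most $m'$. Each of these becomes a minimum-cost flow problem after adding a return arc of cost $-1$. Hence one polynomial bounds the input numbers at every depth of the recursion.

Use the first bound of Theorem 16. An instance with $m$ arcs generates recursive instances of total size at most $m\ell^{O(1)}/k$, where the exponent does not depend on $k$. Some $k=\ell^{O(1)}$ makes this at most $m/2$. The work outside the recursive calls is $m\beta(\gamma\ell)^{O(1)}$, and it sums geometrically over the depths. This proves the first bound of Theorem 2.

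For the second bound, use the second construction of Theorem 16 with $k=3$. The private vertices have degree two and are pairwise nonadjacent. After isolated input vertices are dealt with directly, all other vertices have degree at least three. So $n'\le n+1$. The maximum flows have total size $\widetilde O(n)$, and the first bound solves them in time $n\beta(\gamma\ell)^{O(1)}$. The total time is $(m+\beta n^{1+2/r})(2^r\gamma\ell)^{O(1)}$, which completes Theorem 2.

Finally, substitute the two cut players into this bound. The player (11) with $r=\lceil\log_2\ell\rceil$ gives $m\log^{O(1)}n+n^{1+o(1)}$. The player of Lemma 11 gives $(m+n^{1+O(1/r)})\ell^{O(r)}$, and multiplying $r$ by a constant brings the exponent down to $1+1/r$. The choice $r=\Theta(\sqrt{\log n/\log\log n})$ gives $m\,2^{O(\sqrt{\log n\log\log n})}$. Theorem 1 follows.
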